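# The Stationary Distribution of Stochastic Gradient Descent Generically Determines the Training Set in Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel stochastic gradient descent, each machine returns an approximate draw from the stationary distribution of a Markov chain. We ask how much these draws reveal about the data. For ridge regression, they generically reveal every example up to sign, however far the examples outnumber the weights.

We prove this in two forms, for nonzero labels and under the usual bound on the learning rate. First, every finite training set with unit-norm inputs is determined among all such sets by its stationary distribution, for almost every learning rate and regularization constant. Second, fix these two constants with a rational product below 1/2. Then almost every set of at least three inputs in dimension at least two is determined, together with its labels, without normalizing the inputs.

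In both cases, k sufficiently long runs yield all examples with mean squared error O(1/k), where the constant depends on the instance. The proof transfers the stationarity equation to a non-Archimedean metric, in which the chain lives on a Cantor set. For logistic regression we prove a weaker statement, restricted to rational data.

## 1 Introduction

The simplest way to run stochastic gradient descent (SGD) on a cluster is to let k machines work independently and to combine their weight vectors at the end. Zinkevich, Weimer, Smola and Li [1] explained why this works. At a fixed learning rate every update is a contraction, so the law of the weights converges to a stationary distribution. The machines deliver nearly exact draws from it, and averaging reduces their variance.

The master receives the draws themselves, however, and with enough machines it learns the whole distribution. *Does this distribution determine the training set?*

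The usual summaries of SGD suggest that it should not. The minimizer consists of n numbers. In ridge regression, the mean and covariance of the stochastic gradient depend only on data moments of degree at most four. The same then holds for any Gaussian or diffusion approximation built from them. None of these can identify m examples when m is much larger than the dimension n.

Three lines of earlier work are close to our question.

- **The stationary distribution of SGD.** Its bias [2], its distance from a Gaussian [3] and its fractal dimension [4] have been studied. These results go from the data to the distribution.
- **Data reconstruction.** Haim et al. [5] recover examples from the optimality conditions of a large network. Balle et al. [6] recover one example when all the others are known. Here no example is known, and the model may have just two weights.
- **Inverse problems for iterated function systems.** Barnsley and Demko [7] and Forte and Vrscay [8] fit contractions to a measure by matching moments. Shafiei et al. [9] study how the probabilities of fixed maps shape the invariant measure. The closest uniqueness results we know are those of Feng and Wang [10] and Elekes, Keleti and Máthé [11], which rely on separation between the pieces of the attractor. At a small learning rate the SGD maps are close to the identity, and no such separation can be assumed.

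We answer the question for ridge regression under either of two genericity assumptions, one on the hyperparameters (Theorem 1) and one on the inputs (Theorem 2). Neither requires separation, and the competing training set may have any finite size. We then show that the master can estimate every example at the parametric rate (Theorem 8).

The main tool is Theorem 5. It says that linear relations among affine images of the stationary distribution survive when the absolute value on ℝ is replaced by a non-Archimedean one in which the updates contract. We can choose this absolute value so that the pieces separate. Changing the absolute value is an old device: see Garsia [12] on Bernoulli convolutions, Tits [13] on free subgroups, and Monsky [14] on dissections. We have not seen it used to identify the maps behind an invariant measure.

## 2 Formalism

An *example* is a pair $(x,y)\in\mathbb R^n\times\mathbb R$, with cost $\frac\lambda2\|w\|^2+\frac12(y-x\cdot w)^2$. The pairs $(x,y)$ and $(-x,-y)$ have the same cost, and we regard them as the same example.

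A *training set* $P$ consists of finitely many distinct examples $(x^i,y^i)$, $1\le i\le m$, with sampling probabilities $p_i>0$. Repeated examples are recorded in the $p_i$.

Throughout, $\eta,\lambda>0$ and $q=1-\eta\lambda\in(0,1)$. At each step, SGD draws $i$ independently with probability $p_i$ and applies

$$\phi^i(w)=qw+\eta(y^i-x^i\cdot w)x^i=A_iw+b^i, \tag{1}$$

where $A_i=qI-\eta x^i(x^i)^\top$ and $b^i=\eta y^ix^i$.

We call $P$ *admissible* if $\eta(\|x^i\|^2+\lambda)\le1$ for all $i$. This is the condition of [1, Lemma 3], and it makes each $\phi^i$ a Euclidean contraction with constant $q$. Any centered ball of radius $R\ge\max_i\|y^ix^i\|/\lambda$ is then invariant. As in [1, Theorem 8], this ball carries the unique stationary distribution $D_P$, which is denoted $D^*_\eta$ there. Writing $\#$ for push-forward and $D_P^T$ for the law after $T$ steps from the origin,

$$D_P=\sum_ip_i\,\phi^i_\#D_P,\qquad W_1(D_P^T,D_P)\le Rq^T. \tag{2}$$

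### 2.1 Identifying the Training Set

Our first result uses the normalization $\|x^i\|=1$ of [1, Appendix J]. It needs no general position assumption on the data.

**Theorem 1** *Let $P$ be an admissible training set with unit-norm inputs and nonzero labels. Suppose that $\eta$ and $\lambda$ are algebraically independent over the field generated by its input coordinates and labels. If $Q$ is any training set with unit-norm inputs and $D_Q=D_P$, then $Q=P$.*

For a given $P$, the excluded pairs $(\eta,\lambda)$ lie on countably many algebraic curves, so they form a null set. Our second result fixes the hyperparameters and drops the normalization.

**Theorem 2** *Let $n\ge2$ and $m\ge3$, and suppose that $1/q$ is not an algebraic integer. Let $P$ be admissible with nonzero labels. Suppose that its $mn$ input coordinates are algebraically independent over $\mathbb Q(\eta,\lambda,y^1,\dots,y^m)$. If $Q$ is any admissible training set and $D_Q=D_P$, then $Q=P$.*

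**Corollary 3** *Let $n\ge2$ and $m\ge3$, and let $\eta\lambda<1/2$ be rational. Draw admissible inputs from any joint density, and assign labels $\pm1$ in any way. Almost surely, no other admissible training set has the same stationary distribution.*

**Proof** The number $1/q$ is rational and lies in $(1,2)$, so it is not an algebraic integer. There are countably many nonzero polynomials over $\mathbb Q(\eta,\lambda)$, and each vanishes at the inputs with probability zero. ∎

In both theorems, $Q$ may depend on $\eta$ and $\lambda$ and need not be generic. The conclusion includes equality of the sampling probabilities. The proofs are in Appendices B and C.

### 2.2 Contraction in a Second Metric

A *non-Archimedean absolute value* on a field is a multiplicative map $|\cdot|_v$ into $[0,\infty)$ that vanishes only at $0$ and satisfies $|a+b|_v\le\max(|a|_v,|b|_v)$. The *trivial* one equals $1$ on every nonzero element. We use the following standard facts [15].

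**Fact 4** *Let $|\cdot|_v$ be a non-Archimedean absolute value on a subfield $F$ of $\mathbb R$.*

1. *If $t_1,\dots,t_r$ are algebraically independent over $F$ and $\rho_1,\dots,\rho_r>0$, then $|\sum_\alpha a_\alpha t^\alpha|_v=\max_\alpha|a_\alpha|_v\rho^\alpha$ defines an extension to $F(t_1,\dots,t_r)$.*
2. *The absolute value extends to $\mathbb R$.*

Fix such an absolute value on $\mathbb R$, and let $\Omega$ be the completion. For a vector, matrix or polynomial, let $\|\cdot\|_v$ be the largest absolute value of an entry or coefficient. We call the object *integral* if this is at most $1$. Integral elements of $\Omega$, modulo those of absolute value below $1$, form the residue field $\kappa$. A bar denotes reduction to $\kappa$.

Consider real affine maps $\phi^i(w)=A_iw+b^i$ with

$$\|A_i\|_v\le\rho<1,\qquad\|b^i\|_v\le1. \tag{3}$$

For a word $u=u_1\dots u_N$, put $\phi^u=\phi^{u_1}\circ\dots\circ\phi^{u_N}$ and $p_u=p_{u_1}\cdots p_{u_N}$. Let $A_u$ be the linear part of $\phi^u$. Every infinite word $\omega$ defines an integral point

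$$w(\omega)=\lim_{N\to\infty}\phi^{\omega_1\dots\omega_N}(0)\in\Omega^n.$$

These points form a compact set $S$, and we write $S_u=\phi^u(S)$. Let $\nu$ be the law of $w(\omega)$ when the letters are independent with probabilities $p_i$. It is an ordinary probability measure with support $S$.

**Theorem 5** *Assume (3), and let $D$ be a compactly supported probability measure on Euclidean $\mathbb R^n$ with $D=\sum_ip_i\phi^i_\#D$. For any real affine maps $\psi^1,\dots,\psi^J$ of $\mathbb R^n$ and real numbers $a_1,\dots,a_J$,*

$$\sum_ja_j\,\psi^j_\#D=0\quad\Longrightarrow\quad\sum_ja_j\,\psi^j_\#\nu=0.$$

The proof is in Appendix A. Nothing is assumed about the size of the $\psi^j$ under $|\cdot|_v$. This is what lets us treat arbitrary competitors.

**Definition 6** *The absolute value separates $P$ if, with $\rho=|q|_v$ and for all $i$ and all $j\ne i$,*

$$|\eta|_v\|x^i\|_v^2<\rho<1,\qquad\|b^i\|_v=1,\qquad\|b^i-b^j\|_v=1.$$

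**Lemma 7** *Suppose that $|\cdot|_v$ separates the admissible set $P$. Then (3) holds, and:*

1. *The matrix $A_u/q^{|u|}$ and its inverse are integral and reduce to $I$.*
2. *Every point of $S_i$ reduces to $\bar b^i$. If $\omega$ and $\omega'$ share their first $N$ letters and continue with $j\ne l$, then*
$$\overline{q^{-N}\big(w(\omega)-w(\omega')\big)}=\bar b^j-\bar b^l\ne0. \tag{4}$$
*In particular, $S_u$ is the intersection of $S$ with a closed ball of radius $\rho^{|u|}$.*
3. *If $D_Q=D_P$, every update map of $Q$ sends $S$ into $S$. If moreover every example of $Q$ belongs to $P$, then $Q=P$.*
4. *Suppose that the update map $\psi$ of an example $(x,y)$ sends $S$ into $S$. Then $x\neq0$, and $y-x\cdot w\ne0$ on $S$. Write $x=\alpha e$, where $e$ is real and integral and has a coordinate equal to $1$. If $\psi(S)$ meets $S_i$, then $\bar b^i$ is a nonzero multiple of $\bar e$.*

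**Proof** The matrix $A_i/q$ is integral and reduces to $I$. This gives (3), and Cramer's rule gives part 1.

For integral $w$, the vector $A_iw$ reduces to zero, so $\phi^i(w)$ reduces to $\bar b^i$. Applying part 1 to the common prefix gives (4).

For part 3, let $Q$ have maps $\psi^j$ and probabilities $p'_j$. Theorem 5, applied to these maps and the identity, gives $\nu=\sum_jp'_j\psi^j_\#\nu$. Since $p'_j>0$, the closed set $(\psi^j)^{-1}(S)$ has full $\nu$-measure, so it contains $S$. If every example of $Q$ belongs to $P$, evaluating the identity on the disjoint sets $S_i$ shows that the probabilities agree.

For part 4, take $w\in S$ with $\psi(w)\in S_i$. The vector $\psi(w)-qw=\eta(y-x\cdot w)x$ is integral and reduces to $\bar b^i\ne0$. It is therefore an integral, nonzero multiple of $e$, and the claims follow. ∎

Identification is thus reduced to listing the updates that map a Cantor set into itself.

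We may also divide all labels of $P$ and $Q$ by a common $s\ne0$ before applying Lemma 7. This rescales both stationary distributions by $1/s$ and preserves admissibility.

### 2.3 Guarantees for the Master

Suppose that $p_i=1/m$, and that the master knows $\eta$, $\lambda$, $m$ and a bound $Y$ on the absolute values of the labels. Each of $k$ independent machines runs $T$ steps from the origin, sampling from all of $P$. They return $w^1,\dots,w^k$.

Let $\mathcal K$ be the compact set of admissible $m$-tuples of examples with labels in $[-Y,Y]$. In the setting of Theorem 1, restrict $\mathcal K$ to unit-norm inputs. The radius $R=Y\sqrt{q/\eta}/\lambda$ is valid for all of $\mathcal K$. Define

$$\Phi(w)=\big(2^{-j}(w/R)^{\otimes j}\big)_{j\ge1},\qquad M(Q)=\mathbf E_{w\sim D_Q}[\Phi(w)],$$

with values in the Hilbert sum of the tensor spaces. In the spirit of [7, 8], the master matches moments:

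$$\hat P\in\operatorname*{argmin}_{Q\in\mathcal K}\Big\|M(Q)-\frac1k\sum_{l=1}^k\Phi(w^l)\Big\|. \tag{5}$$

Ties are broken lexicographically. Let $\Delta(Q,P)$ be the Euclidean distance between two tuples, minimized over the order and signs of the examples.

**Theorem 8** *In this setting, under the hypotheses of Theorem 1 or Theorem 2, there is a finite constant $C=C(P,\eta,\lambda,Y)$ such that for all $k$ and $T$,*

$$\mathbf E\big[\Delta(\hat P,P)^2\big]\le C\Big(\frac1k+(1-\eta\lambda)^{2T}\Big).$$

The proof is in Appendix D. The error is $O(1/k)$ once $T\ge\ln k/(2\eta\lambda)$. This dependence of $T$ on $k$ is the one chosen for averaging in [1, Theorem 72].

### 2.4 Other Losses

The argument above needs affine updates. For analytic classification losses, a simpler argument gives a weaker conclusion.

Let the loss be $\ell(y\,x\cdot w)$ with $y=\pm1$. Assume that $\ell$ is convex and real-analytic, $\ell'$ is bounded, $\ell'(0)\ne0$, and $\ell''\le c^*$ for some $c^*>0$. The logistic loss qualifies. Admissibility now means $\eta(c^*\|x^i\|^2+\lambda)\le1$.

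**Theorem 9** *Fix such a loss and $q\in(0,1)$, and put $\lambda=(1-q)/\eta$. For all but countably many $\eta$, distinct admissible training sets with rational inputs and rational probabilities have distinct stationary distributions.*

The proof, in Appendix E, excludes finitely many learning rates for each pair of training sets. Such an argument cannot give Theorem 1, where there are uncountably many competitors.

### 2.5 Discussion of the Assumptions

Identification fails without some restrictions, even for the squared loss.

- **Labels.** If all labels vanish, then $D_P$ is the point mass at the origin, whatever the inputs are.
- **Norms.** Suppose that all inputs lie on a line through the origin. Then $D_P$ lives on that line, where the updates have slopes $r_i\in[0,q]$. On the line, $\phi^i\circ\phi^j$ has slope in $[0,q^2]$, so it is the update of an admissible example. These examples, with probabilities $p_ip_j$, have the same stationary distribution. They differ from $P$ if $\max_ir_i>0$. Hence Theorem 1 needs a restriction on the competitor, and Theorem 2 cannot hold for all inputs.
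- **Regularization.** Allow $\lambda=0$, and take $0<\eta\le1$. Give each of $(e_1,\pm1)$ probability $a/2$ and each of $(e_2,\pm1)$ probability $(1-a)/2$. The product of two copies of the one-dimensional stationary law is stationary for every $a\in(0,1)$.

## 3 Conclusion

For ridge regression, the stationary distribution of SGD generically contains the entire training set. The master in parallel SGD can estimate that set from the messages it already receives.

The result concerns information only. We have no explicit bound on the constant in Theorem 8 and no efficient algorithm for (5). We do not know whether any of the hyperparameters excluded by algebraic independence in Theorem 1 are true exceptions. Piecewise quadratic losses, including the squared hinge loss of [1], are not covered.

## References

[1] M. Zinkevich, M. Weimer, A. Smola and L. Li. Parallelized stochastic gradient descent. *NIPS*, 2010.

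[2] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[3] J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

[4] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli and L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*, 2021.

[5] N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

[6] B. Balle, G. Cherubin and J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.

[7] M. F. Barnsley and S. Demko. Iterated function systems and the global construction of fractals. *Proc. Roy. Soc. London A* 399, 1985.

[8] B. Forte and E. R. Vrscay. Solving the inverse problem for measures using iterated function systems: a new approach. *Adv. Appl. Probab.* 27, 1995.

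[9] A. Shafiei, R. Shorten and J. Marecek. Shaping of invariant measures of iterated function systems. arXiv:2610.34172, 2026.

[10] D.-J. Feng and Y. Wang. On the structures of generating iterated function systems of Cantor sets. *Adv. Math.* 222, 2009.

[11] M. Elekes, T. Keleti and A. Máthé. Self-similar and self-affine sets: measure of the intersection of two copies. *Ergodic Theory Dynam. Systems* 30, 2010.

[12] A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.* 102, 1962.

[13] J. Tits. Free subgroups in linear groups. *J. Algebra* 20, 1972.

[14] P. Monsky. On dividing a square into triangles. *Amer. Math. Monthly* 77, 1970.

[15] A. J. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

[16] I. Kaplansky. The Weierstrass theorem in fields with valuations. *Proc. Amer. Math. Soc.* 1, 1950.

## A Proof of Theorem 5: Transferring Relations between Metrics

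For a real polynomial $f$, let $D[f]$ be its ordinary expectation under $D$. This is a real number, so $|D[f]|_v$ is defined. We never integrate $|\cdot|_v$ itself.

The norm $\|\cdot\|_v$ on polynomials is submultiplicative. Moreover, $\phi^u(0)$ is integral and $\|A_u\|_v\le\rho^{|u|}$. Therefore

$$\text{the degree-}j\text{ coefficients of }f\circ\phi^u\text{ have absolute value at most }\rho^{j|u|}\|f\|_v. \tag{6}$$

**Lemma 10** *There is a constant $C_*$ such that $|D[f]|_v\le C_*\|f\|_v$ for every real polynomial $f$.*

**Proof** Let $C_r$ be the maximum of $|D[f]|_v$ over monomials $f$ of degree at most $r$. It is finite and at least $1$. Put $\Lambda=\max_i|p_i|_v$, and choose $j_0$ with $\Lambda\rho^{j_0}\le1/2$.

Stationarity gives $D[f]=\sum_ip_iD[f\circ\phi^i]$. By (6) and the ultrametric inequality,

$$C_r\le\Lambda\max_{j\le r}\rho^jC_j\le\max(\Lambda C_{j_0},\,C_r/2).$$

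Hence $C_r\le\Lambda C_{j_0}$ for every $r$. Expanding $f$ in monomials gives the result. ∎

Next we approximate indicator functions. We use Kaplansky's theorem [16]: every continuous $\Omega$-valued function on a compact subset of $\Omega^n$ is a uniform limit of polynomials.

**Lemma 11** *Let $\psi^1,\dots,\psi^J$ be real affine maps, and let $U\subset\Omega^n$ be a closed ball of positive radius. For every sufficiently large $N$, each set $\psi^j(S_u)$ with $|u|=N$ lies either inside $U$ or outside it. Put $\chi_{j,u}=1$ in the first case and $\chi_{j,u}=0$ in the second. For such a fixed $N$, there are real polynomials $h_t$ with*

$$\lim_{t\to\infty}\|h_t\circ\psi^j\circ\phi^u-\chi_{j,u}\|_v=0\qquad\text{for all }j\text{ and all }|u|=N.$$

**Proof** The diameter of $\psi^j(S_u)$ is $O(\rho^N)$. Once this is below the radius of $U$, the first claim follows from the ultrametric inequality.

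The ball $U$ is both open and closed, so its indicator $1_U$ is continuous. Kaplansky's theorem gives a polynomial $h_0$ with $|h_0-1_U|_v<1$ on the compact set $\bigcup_j\psi^j(S)$. Since $\mathbb R$ is dense in $\Omega$, we may take $h_0$ real.

By (6), for large $N$ all nonconstant coefficients of $h_0\circ\psi^j\circ\phi^u$ have absolute value below $1$. Evaluating this polynomial at a point of $S$ shows that its constant term differs from $\chi_{j,u}$ by less than $1$. Thus

$$\|h_0\circ\psi^j\circ\phi^u-\chi_{j,u}\|_v<1.$$

Put $h_{t+1}=H(h_t)$, where $H(z)=3z^2-2z^3$. We have

$$H(z)=z^2(3-2z),\qquad1-H(z)=(1-z)^2(1+2z).$$

Each error is therefore at most the square of the previous one, and all of them tend to zero. ∎

**Proof of Theorem 5** Fix $U$, and take $N$ and $h_t$ from Lemma 11. The assumed relation and $N$ applications of stationarity give

$$0=\sum_ja_jD[h_t\circ\psi^j]=\sum_j\sum_{|u|=N}a_jp_u\,D[h_t\circ\psi^j\circ\phi^u].$$

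This is a finite sum with fixed coefficients. Let $t\to\infty$, with convergence measured by $|\cdot|_v$. Lemma 10 gives

$$0=\sum_j\sum_{|u|=N}a_jp_u\chi_{j,u}.$$

This is an identity between real numbers, and its right side equals $\sum_ja_j(\psi^j_\#\nu)(U)$.

Any two balls are nested or disjoint. They generate the Borel sets of the compact space $\bigcup_j\psi^j(S)$, and one of them contains that space. A finite signed measure on it that vanishes on all balls is therefore zero. ∎

## B Proof of Theorem 1: Unit-Norm Inputs

### B.1 Choosing the Absolute Value

Let $F$ be the field generated by the input coordinates and labels of $P$, with the trivial absolute value. Since $F(\eta,q)=F(\eta,\lambda)$, the numbers $\eta$ and $q$ are algebraically independent over $F$. By Fact 4, there is an extension to $\mathbb R$ with

$$|q|_v=\tfrac12,\qquad|\eta|_v=\tfrac14.$$

Divide all labels by $\eta$. The new offset $b^i$ is the old vector $y^ix^i\in F^n$. These vectors are nonzero. They are also distinct, because an example with unit-norm input and nonzero label is determined by $yx$. Hence $|\cdot|_v$ separates $P$.

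In addition, $\kappa$ has characteristic zero. Also $\bar b^i\cdot\bar b^i\ne0$, since $b^i\cdot b^i$ is a nonzero element of $F$.

### B.2 Maps of the Cantor Set into Itself

**Lemma 12** *Let $g$ be an affine map with $g(S)\subseteq S$, whose linear part is integral and reduces to $I$. Then $g$ fixes every point of $S$.*

**Proof** The constant term $c$ of $g$ is integral, since $g$ sends an integral point to an integral point. On $S$ we have $\overline{g(w)}=\bar w+\bar c$. Translation by $\bar c$ therefore maps the finite set $\{\bar b^1,\dots,\bar b^m\}$ into itself. In characteristic zero this forces $\bar c=0$.

It follows that $g(S_l)\subseteq S_l$ for every $l$. By Lemma 7(1), the map $(\phi^l)^{-1}\circ g\circ\phi^l$ again satisfies the hypotheses. Induction gives $g(S_u)\subseteq S_u$ for every word $u$. The diameters of these sets tend to zero, which proves the claim. ∎

**Proof of Theorem 1** Let $(x,y)$ be an example of $Q$, with update map $\psi$. By Lemma 7(3), $\psi(S)\subseteq S$. Choose $i$ such that $\psi(S)$ meets $S_i$, and write $x=\alpha e$ as in Lemma 7(4).

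Since $\bar b^i$ is a multiple of $\bar e$ and $\bar b^i\cdot\bar b^i\ne0$, we have $|e\cdot e|_v=1$. The normalization $\alpha^2(e\cdot e)=1$ then gives $\|x\|_v=|\alpha|_v=1$. As $|\eta|_v<|q|_v$, the linear part of $\psi$ divided by $q$ is integral and reduces to $I$.

Thus $\psi(S)$ has diameter at most $\rho$, so it lies in $S_i$. Lemma 12 applies to $(\phi^i)^{-1}\circ\psi$ and shows that $\psi=\phi^i$ on $S$. For $w\in S$, this reads

$$(y-x\cdot w)\,x=(y^i-x^i\cdot w)\,x^i.$$

Both sides are nonzero by Lemma 7(4). The real unit vectors $x$ and $x^i$ are therefore proportional. After a change of sign, $x=x^i$, and then $y=y^i$.

Every example of $Q$ thus belongs to $P$, and Lemma 7(3) gives $Q=P$. ∎

The proof also covers some instances in which all numbers are rational. Suppose that the inputs and labels of $P$ are rational. For every sufficiently large prime $p$, the $p$-adic absolute value has the properties required of the data in Section B.1. The step using characteristic zero remains valid when $p>m$. The conclusion of Theorem 1 therefore holds for admissible rational hyperparameters with $|\eta|_p<|q|_p<1$, and these are dense among the admissible pairs.

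## C Proof of Theorem 2: Generic Inputs

### C.1 Choosing the Absolute Value

There is a non-Archimedean absolute value on $\mathbb Q(q)$ with $|q|_v<1$. If $q$ is transcendental, this follows from Fact 4. If $q$ is algebraic, it holds because an algebraic number with absolute value at most $1$ at every finite place is an algebraic integer, which $1/q$ is not.

Extend this absolute value to $F=\mathbb Q(\eta,\lambda,y^1,\dots,y^m)$. Choose a real $\tau$ that is transcendental over the field generated by $F$ and the inputs. Assign it an absolute value so small that

$$|\eta|_v\,|\tau/y^i|_v^2<|q|_v\qquad\text{for all }i.$$

The $mn$ coordinates of the vectors $y^ix^i/\tau$ are algebraically independent over $F(\tau)$. Apply Fact 4(1) to them with all radii equal to $1$, and then extend to $\mathbb R$.

Divide all labels by $\eta\tau$. The new offsets $b^i$ are the vectors just considered, and $|\cdot|_v$ separates $P$. By the formula in Fact 4(1), the coordinates of the $\bar b^i$ are algebraically independent over the prime field of $\kappa$.

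**Lemma 13** *If an integer combination $\sum_ja_j\bar b^j$ is a multiple of $\bar b^i$, then $a_j=0$ in $\kappa$ for every $j\ne i$. Moreover, $x^i\cdot w$ is not constant on $S$.*

**Proof** The hypothesis gives

$$\sum_ja_j(\bar b^j_1\bar b^i_2-\bar b^j_2\bar b^i_1)=0,$$

so the first claim follows from algebraic independence.

On $S_j$, the function $b^i\cdot w$ reduces to $\bar b^i\cdot\bar b^j$. These values differ for different $j$. Since $b^i$ is proportional to $x^i$, the second claim follows. ∎

### C.2 Projecting Along the Competing Input

**Proof of Theorem 2** Let $(x,y)$ be an example of $Q$, with update map $\psi$. Again $\psi(S)\subseteq S$. Write $x=\alpha e$ as in Lemma 7(4), with $e_a=1$.

By Lemma 13, no two of the $\bar b^j$ are proportional. Hence $\psi(S)\subseteq S_i$ for a single index $i$, and $\bar b^i$ is proportional to $\bar e$. The map $g=(\phi^i)^{-1}\circ\psi$ sends $S$ into $S$.

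Define the integral linear map $\pi(w)=w-w_ae$. Its kernel is spanned by $e$, and the kernel of its reduction $\bar\pi$ is spanned by $\bar b^i$. By Lemma 13, $\bar\pi(\bar b^j-\bar b^l)\ne0$ for $j\ne l$. Equation (4) then gives

$$\|\pi(w-w')\|_v=\|w-w'\|_v\qquad(w,w'\in S). \tag{7}$$

Apply $\pi$ to the identity $\psi(w)=\phi^i(g(w))$. Since $\pi(\psi(w))=q\,\pi(w)$, we obtain

$$\pi(w-g(w))=\Big(1-\frac{x^i\cdot g(w)}{y^i}\Big)c,\qquad c=\frac{\pi(b^i)}q. \tag{8}$$

From $\|b^i\|_v=1$ we get $\|x^i/y^i\|_v=|\eta|_v\|x^i\|_v^2<1$. The scalar factor in (8) therefore reduces to $1$ on $S$.

Suppose that $c\ne0$. By (7) and (8), $\|w-g(w)\|_v=\|c\|_v$ for all $w\in S$. By (4), this common distance is $\rho^N$ for some $N\ge0$. So the words of $w$ and $g(w)$ always differ first in position $N+1$.

For each letter $j$, choose a point $w$ with $j$ in that position, and let $j'\ne j$ be the letter of $g(w)$ there. Dividing (8) by $q^N$ and reducing gives

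$$\bar\pi(\bar b^j-\bar b^{j'})=\overline{c/q^N}.$$

The right side does not depend on $j$. As $m\ge3$, there is a letter $j\notin\{i,i'\}$. Subtract the equation for $i$ from the equation for $j$, and use $\bar\pi(\bar b^i)=0$:

$$\bar\pi(\bar b^j+\bar b^{i'}-\bar b^{j'})=0.$$

Here $\bar b^j$ has coefficient $1$ and $j\ne i$, which contradicts Lemma 13.

Thus $c=0$. This means that $x=\gamma x^i$ for a real $\gamma$. By (7) and (8), it also means that $g$ fixes $S$ pointwise. Consequently

$$\gamma\,(y-\gamma\,x^i\cdot w)=y^i-x^i\cdot w\qquad(w\in S).$$

Since $x^i\cdot w$ is not constant on $S$, we get $\gamma^2=1$ and $\gamma y=y^i$. So $(x,y)=\pm(x^i,y^i)$, and Lemma 7(3) gives $Q=P$. ∎

## D Proof of Theorem 8: From Identification to Estimation

**Lemma 14** *For fixed sampling probabilities, each moment of $D_P$ is a rational function of the inputs and labels, with no pole at an admissible training set.*

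**Proof** On homogeneous polynomials of degree $j\ge1$, define $\mathsf T_jf(w)=\sum_ip_if(A_iw)$. In the supremum norm on the Euclidean unit ball, $\mathsf T_j$ has norm at most $q^j<1$. So $I-\mathsf T_j$ is invertible.

Stationarity expresses $D_P[(I-\mathsf T_j)f]$ through moments of lower degree, with coefficients that are polynomial in the data. Induction on $j$ proves the claim. ∎

**Lemma 15** *Assume the hypotheses of Theorem 1 or Theorem 2. Let $(\dot x^i,\dot y^i)_{i\le m}$ be a direction along which every moment has derivative zero at $P$. In the case of Theorem 1, assume also that $\dot x^i\cdot x^i=0$. Then the direction is zero.*

**Proof** Rescale the labels and choose $|\cdot|_v$ as in Section B.1 or C.1. Write $D=D_P$. The derivative of the $i$th update is the affine map

$$\dot\phi^i(w)=\eta(\dot y^i-\dot x^i\cdot w)x^i+\eta(y^i-x^i\cdot w)\dot x^i. \tag{9}$$

Differentiate $D[f]=\sum_lp_lD[f\circ\phi^l]$, and then apply stationarity $N$ times. For every real polynomial $f$,

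$$0=\sum_l\sum_{|u'|=N}p_lp_{u'}\,D\big[(\nabla f\circ\phi^{lu'})\cdot(\dot\phi^l\circ\phi^{u'})\big]. \tag{10}$$

Fix a letter $i$, a word $u$ and a coordinate $a$. Apply Lemma 11 to the maps $\phi^l$ and a ball $U$ with $U\cap S=S_{iu}$, taking $N\ge|u|$. Put $f_t(w)=h_t(w)w_a$. Then $f_t\circ\phi^{lu'}$ tends to $\chi_{l,u'}(\phi^{lu'})_a$ in $\|\cdot\|_v$.

Differentiation does not increase this norm, and

$$\nabla f_t\circ\phi^{lu'}=A_{lu'}^{-\top}\,\nabla(f_t\circ\phi^{lu'}).$$

Hence $\nabla f_t\circ\phi^{lu'}$ tends to $\chi_{l,u'}$ times the $a$th basis vector.

Pass to the limit in (10) using Lemma 10. Only terms with $l=i$ and $u'$ extending $u$ survive. Recombining them by stationarity, for each $a$, gives

$$0=p_ip_u\,D[\dot\phi^i\circ\phi^u]=p_ip_u\,\dot\phi^i(\phi^u(\mu_D)),$$

where $\mu_D$ is the mean of $D$. As $u$ runs through the prefixes of $\omega$, the points $\phi^u(\mu_D)$ tend to $w(\omega)$ in $\Omega^n$. So $\dot\phi^i$ vanishes on $S$.

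By Lemma 7(4), $y^i-x^i\cdot w\ne0$ on $S$. Equation (9) therefore gives $\dot x^i=\gamma x^i$ for a real $\gamma$, and

$$\dot y^i+\gamma y^i-2\gamma\,x^i\cdot w=0\qquad(w\in S).$$

In the case of Theorem 1, $\gamma=0$ by tangency. In the case of Theorem 2, $\gamma=0$ by Lemma 13. In both cases $\dot y^i=0$ follows. ∎

**Proof of Theorem 8** All norms and limits are now Euclidean or Hilbertian. By Lemma 14 and the weights $2^{-j}$, the map $M$ is continuous on $\mathcal K$. We claim that for some $C_1$,

$$\Delta(Q,P)\le C_1\|M(Q)-M(P)\|\qquad(Q\in\mathcal K). \tag{11}$$

Otherwise there are $Q_t\in\mathcal K$ with $\Delta(Q_t,P)>0$ and $\|M(Q_t)-M(P)\|/\Delta(Q_t,P)\to0$. Every limit point of this sequence has the same stationary moments as $P$. Moments determine compactly supported measures, so Theorem 1 or 2 gives $\Delta(Q_t,P)\to0$.

Choose the order and signs in $Q_t$ so that $\|Q_t-P\|=\Delta(Q_t,P)$. Along a subsequence, $(Q_t-P)/\|Q_t-P\|$ converges to a unit direction. In the case of Theorem 1, this direction is tangent to the unit spheres. Every moment has derivative zero along it, contradicting Lemma 15. This proves (11).

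On the ball of radius $R$ we have $\|\Phi\|\le1$. Also, $\Phi$ is $(1/R)$-Lipschitz there, because $\sum_{j\ge1}j^24^{-j}=20/27<1$. Put $\hat M=\frac1k\sum_l\Phi(w^l)$. Independence of the machines and (2) give

$$\mathbf E\|\hat M-M(P)\|^2\le\frac1k+q^{2T}.$$

Since $P\in\mathcal K$, definition (5) implies $\|M(\hat P)-M(P)\|\le2\|\hat M-M(P)\|$. Together with (11), this proves the theorem with $C=4C_1^2$. ∎

## E Proof of Theorem 9: Analytic Losses

Fix two distinct training sets $P$ and $Q$. An example is determined by $z=yx$. Let $X>0$ be the largest input norm in the two sets. Both are admissible exactly when $\eta\le\eta_1:=q/(c^*X^2)$.

In the variable $\theta=w/\eta$, the update is

$$\theta\mapsto q\theta-\ell'(\eta\,z\cdot\theta)\,z. \tag{12}$$

This formula makes sense for all $\eta\in[0,\eta_1]$. It defines a contraction with constant $q$ that preserves the centered ball $B$ of radius $X\sup|\ell'|/(1-q)$.

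We first show that the stationary moments of $\theta$ are analytic at every $\eta_0\in[0,\eta_1]$. Put $q'=(1+q)/2$. Choose a complex $\delta$-neighborhood $B_\delta$ of $B$ and a disc around $\eta_0$ on which all maps (12) are holomorphic, with Jacobian norm at most $q'$. Shrink the disc until, on $B$, each map differs from its value at $\eta_0$ by less than $(1-q')\delta$.

The maps then contract the convex set $B_\delta$ into itself. For every infinite word, the compositions along its prefixes, applied to $0$, converge uniformly in the word and in $\eta$. The limits are holomorphic in $\eta$ and uniformly bounded. Their moments are therefore holomorphic as well.

At $\eta=0$, the stationary moment generating function $Z(\xi)=\mathbf E[e^{\xi\cdot\theta}]$ satisfies

$$Z(\xi)=\mathbf E\big[e^{-\ell'(0)\,\xi\cdot z}\big]\,Z(q\xi)\qquad(\xi\in\mathbb R^n).$$

Since $Z>0$ and $\ell'(0)\ne0$, it determines the law of $z$. Some stationary moment therefore differs between $P$ and $Q$ at $\eta=0$. By analyticity, it differs for all but finitely many $\eta\in[0,\eta_1]$.

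There are countably many pairs of training sets with rational inputs and probabilities. The union of their exceptional sets is countable, which proves the theorem. ∎
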